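# Collapse and Recovery from a Distant Start: The EM Algorithm and Its Two Modifications for Two Univariate Gaussians

Claude

*Autonomous unpublished manuscript*

**Key words:** degeneracy, EM algorithm and variants, Gaussian mixture, initialization, maximum likelihood, momentum

**Abstract.** The EM algorithm for Gaussian mixtures centres each variance update at the new mean, while the variant VEM centres it at the old mean. The two are known to have the same local convergence rate, with or without momentum. We show that their global behaviour can be opposite. Consider $N$ samples from two well separated univariate Gaussians with unit variances and unequal weights. All parameters are learned, and one mean starts at a distance $R\gg\sqrt{\log N}$. With probability tending to one, EM collapses onto a single sample, whereas VEM converges to the consistent maximum likelihood estimate if $R\ll (N/\log N)^{1/5}$. A momentum coefficient $0<\eta<1$ widens the gap. Momentum EM still collapses when $R\gg(\log N)^{3/2}$, while Momentum VEM converges whenever $\log R\ll(N/\log N)^{2/5}$. In these ranges, VEM needs of order $R^2$ iterations to approach the estimate, and Momentum VEM of order $\log R$.

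## 1. Introduction

The EM algorithm [4] is the standard method for fitting a Gaussian mixture. When the variances are learned, the likelihood is unbounded, and the iteration may shrink a component onto one sample. Biernacki and Chrétien [2] showed that such degenerate solutions attract nearby iterates very quickly. The solution actually wanted is the consistent root of the likelihood equations, which is also locally attracting [9]. A local analysis cannot tell which of the two will be reached from far away.

Xu and Jordan [13] analysed a variant, denoted by VEM, whose covariance update uses the previous mean. Xu [12] observed that it differs from EM by the square of the step in the mean, and deduced that the two have the same local rate. He obtained the same equivalence when each step is multiplied by a momentum coefficient $\eta$. The resulting algorithms are denoted here by MEM and MVEM.

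Later work has gone beyond local rates. With known variances, population EM for two Gaussians has a global theory [3, 11], which even allows an infinitely distant start [3]. Balanov and Bendory [1] recently proved global convergence of population EM for univariate mixtures with free weights and a known common variance. For separated spherical mixtures with learned variances, Kwon and Caramanis [6] proved a finite-sample guarantee that requires a start close to the truth relative to the separation.

This paper asks whether the choice between the old and the new mean affects how far from the data a component may start. For two separated univariate Gaussians with unequal weights, it does. EM collapses once the distance is of larger order than the range of the sample. VEM recovers from distances polynomial in $N$, and MVEM with $\eta<1$ from distances exponential in a power of $N$. No variance floor, penalty or restart is used. We know of no earlier finite-sample convergence guarantee from such starts when the weights, means and separate variances are all learned.

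Two ideas are borrowed. In evolution strategies, centring a covariance estimate at the old mean is known to counteract premature shrinkage [5]. The study of a light component through the limit of zero weight was carried out for known covariances by Zhang, Poupart and Trimponias [14], and the function that increases in this limit is essentially Lindsay's gradient function [8].

## 2. Inequivalence of EM and VEM from a Distant Start

Let $\phi$ be the standard normal density, and let $x_1,\dots,x_N$ be i.i.d. samples from

$$f(x)=(1-w)\phi(x)+w\phi(x-D),\qquad 0<w<\tfrac12,\quad D>0. \tag{1}$$

The mean and variance of $f$ are $\mu=wD$ and $V=1+w(1-w)D^2$. We fit the mixture $(1-\alpha)g+\alpha q$, where $g$ and $q$ are the densities of $\mathcal N(m_1,\Sigma_1)$ and $\mathcal N(m_2,\Sigma_2)$. Write $\Theta=(\alpha,m_1,\Sigma_1,m_2,\Sigma_2)$ and $\sigma_j=\sqrt{\Sigma_j}$. The true value is $\Theta^*=(w,0,1,D,1)$.

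The posterior odds and probabilities are

$$\Omega=\frac{\alpha q}{(1-\alpha)g},\qquad h_2=h=\frac{\Omega}{1+\Omega},\qquad h_1=1-h.$$

With $E_N$ denoting the sample average, put

$$\hat\alpha=E_Nh,\qquad \hat m_j=\frac{E_N[h_jx]}{E_Nh_j},\qquad S_j=\frac{E_N[h_j(x-\hat m_j)^2]}{E_Nh_j}. \tag{2}$$

Both algorithms replace $\Theta$ by $\hat\Theta=(\hat\alpha,\hat m_1,\hat\Sigma_1,\hat m_2,\hat\Sigma_2)$, where

$$\hat\Sigma_j=S_j\quad\text{(EM)},\qquad\qquad \hat\Sigma_j=S_j+(\hat m_j-m_j)^2\quad\text{(VEM)}. \tag{3}$$

We keep $w,D$ fixed and let $N\to\infty$. The notation $a\ll b$ means $a/b\to0$. A *distant start* consists of any fixed $\alpha^{(0)}\in(0,1)$, $m_1^{(0)}$ and $\Sigma_1^{(0)},\Sigma_2^{(0)}>0$, together with

$$m_2^{(0)}=\pm R,\qquad R=R_N\gg\sqrt{\log N}. \tag{4}$$

For example, every parameter except $m_2$ may start at its true value.

Fix a sufficiently small closed ball $U$ about $\Theta^*$. With probability tending to one, it contains exactly one root $\Theta_N$ of the likelihood equations, the consistent maximum likelihood estimate. (For large $D$ this is shown in Lemma 1.) Convergence to $\Theta_N$ and entry into $U$ are understood up to exchanging the two labels. We say that an iteration *collapses* if $\Sigma_2^{(k)}\to0$ and $m_2^{(k)}$ tends to a sample as $k\to\infty$.

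**Theorem 1** *For the mixture (1) and a distant start, the following hold with probability tending to one.*

*(1) EM collapses.*

*(2) If $D\ge D_0(w)$ and $R\ll(N/\log N)^{1/5}$, then VEM converges to $\Theta_N$.*

*(3) Under the conditions of (2), the number of VEM iterations before entering $U$ is of exact order $R^2$, and $\min_k\Sigma_2^{(k)}$ is of exact order $R^{-2}$. Inside $U$ the convergence is geometric.*

The proof follows a simple picture. Both algorithms first move the distant mean to the edge of the sample and reduce $\log\alpha$ to order $-R^2$. EM gives this component a tiny variance, so it sees only the extreme sample. VEM gives it a variance near $R^2$, so it sees all the data and moves to the smaller cluster. There its weight needs of order $R^2$ steps to recover, while its variance falls like $1/k$. At width $\sigma$, the relative change of the variance in one step is of order $\sigma^2$, and the sampling error is at most of order $\sqrt{\log N/(N\sigma)}$. Comparing the two at $\sigma=1/R$ gives the exponent $1/5$.

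## 3. The Momentum Algorithms from a Distant Start

Following [12], MEM and MVEM are given by

$$\Theta^{(k+1)}=(1-\eta)\Theta^{(k)}+\eta\hat\Theta^{(k)}, \tag{5}$$

with the first and the second choice in Equation (3), respectively. The coefficient $\eta>0$ is fixed.

**Theorem 2** *For the mixture (1) and a distant start, the following hold with probability tending to one.*

*(1) If $0<\eta<1$ and $R\gg(\log N)^{3/2}$, then MEM collapses.*

*(2) If $0<\eta<1$, $D\ge D_0(w,\eta)$ and $\log R\ll(N/\log N)^{2/5}$, then MVEM converges to $\Theta_N$.*

*(3) Under the conditions of (2), the number of MVEM iterations before entering $U$ is of exact order $\log R$, and $\min_k\Sigma_2^{(k)}$ is of exact order $1/\log R$. Inside $U$ the convergence is geometric.*

*(4) If $\eta>1$, both MEM and MVEM produce a negative weight in the first step.*

A shortened step prevents the weight from falling by more than the factor $1-\eta$ per iteration. By part (1), this alone does not avoid collapse. Combined with the old mean, it reduces the recovery time from $R^2$ to $\log R$. For instance, when $D$ is large and $R=N^{1/10}$, EM and MEM collapse, VEM needs of order $N^{1/5}$ iterations, and MVEM needs of order $\log N$.

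## 4. Proofs of the Theorems

We treat $0<\eta\le1$ together, since $\eta=1$ gives EM and VEM. Statements about the sample hold on events whose probability tends to one. In particular, all samples lie in $[-B,B]$, where $B=2\sqrt{\log N}\ll R$. At a distant start we have, uniformly on this interval,

$$\log\Omega(x)=-\frac{R^2}{2\Sigma_2^{(0)}}(1+o(1)),\qquad (\log\Omega)'(x)=\pm\frac{R}{\Sigma_2^{(0)}}(1+o(1)). \tag{6}$$

Thus $\hat\alpha\to0$ in the first step, which proves Theorem 2(4).

### (1) Collapse of EM and MEM

In this part, constants may depend on all fixed parameters. We do not use $w<1/2$, so by reflection we may assume $m_2^{(0)}>0$.

Let $x_*$ be the largest sample, let $d_t=x_*-x_t$, and let $\delta$ be the smallest positive $d_t$. Define $z_N$ by $\int_{z_N}^\infty f=1/N$. We use three standard facts about extremes with Gaussian tails [7]: $x_*/\sqrt{2\log N}\to1$ in probability, $B(x_*-z_N)=O_P(1)$, and $B\delta$ converges in distribution to an exponential variable.

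Write $h_t,\Omega_t$ for the values of $h,\Omega$ at $x_t$, and $h_*,\Omega_*$ for their values at $x_*$. Put

$$u=m_2-x_*,\qquad \Lambda=\frac{\delta(\delta+2u)}{2\Sigma_2},\qquad J=\sum_{t:\,d_t>0}\Big(1+\frac{d_t^2}{\delta^2}\Big)\frac{h_t}{h_*}.$$

Suppose that $u\ge-\delta/4$, that $\Lambda$ is large, and that

$$J\le e^{-\Lambda/4}. \tag{7}$$

Then $|\hat u|\le\delta e^{-\Lambda/4}$ and $S_2\le\delta^2e^{-\Lambda/4}$. Since $\Sigma_2\ge\delta^2/(4\Lambda)$, the EM output satisfies

$$\hat\alpha\le 2h_*/N,\qquad \hat u\ge-\delta/4,\qquad\hat\Lambda\ge2\Lambda,\qquad S_2\le\Sigma_2/2. \tag{8}$$

It follows that $(\hat m_1,S_1)=(\mu,V)+o(1)$. So, as long as Equation (7) has held in the earlier steps, $\alpha\le\alpha^{(0)}$ and $(m_1,\Sigma_1)$ lies in a fixed compact set. On $[-B,B]$ this gives $|(\log g)'|\le CB$ and $1/g\le N^C$. Using $d_t(d_t+2u)/(2\Sigma_2)\ge\Lambda d_t/\delta$ and $1/\sigma_2\le2\sqrt\Lambda/\delta$, we obtain

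$$\frac{\Omega_t}{\Omega_*}\le e^{-(\Lambda-CB\delta)d_t/\delta},\qquad \Omega_t\le N^C\sqrt\Lambda\,e^{-\Lambda d_t/\delta},\qquad \frac{h_t}{h_*}\le2\max\Big(\frac{\Omega_t}{\Omega_*},\Omega_t\Big). \tag{9}$$

Hence Equation (7) holds whenever $\Lambda\ge\Lambda_N=C_0\log N$, with $C_0$ a large constant.

The conditions $u\ge-\delta/4$ and $\Lambda\ge\Lambda_N$ are linear inequalities in $(u,\Sigma_2)$. By Equation (8), they are preserved by Equation (5). Once they hold, each step multiplies $\Sigma_2$ by at most $1-\eta/2$. Then $\Lambda\to\infty$, $\hat u\to0$ and $u\to0$, which is collapse. Initially $\Lambda$ is of order $R\delta$, so Theorem 2(1) follows.

For Theorem 1(1), we know only that $\Lambda^{(0)}\to\infty$ in probability. We first show that

$$Y=\sum_te^{-2Bd_t}=O_P(1).$$

The samples above $z_N$ contribute $O_P(1)$. For $x\le z_N$ we have $f(x)\le f(z_N)e^{B(z_N-x)}$, because $(\log f)'(x)\ge-x$. Therefore $\sum_{x_t\le z_N}e^{-2B(z_N-x_t)}$ has expectation at most $Nf(z_N)/B=O(1)$. Together with $B(x_*-z_N)=O_P(1)$, this proves the bound on $Y$.

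If $\Omega_*\le1$ and $\Lambda\ge\Lambda^{(0)}$, Equation (9) now gives $J\le4Ye^{-\Lambda/2}$, and so Equation (7). It remains to check that $\Omega_*\le1$ while $\Lambda<\Lambda_N$. At $k=0$ this follows from Equation (6), which also gives $\alpha^{(1)}\le e^{-cR^2}\le1/N$. For $k\ge1$ we have $1/\sigma_2\le N^{o(1)}$ and $g(x_*)=N^{-1/V+o(1)}$. Since $V>1$, this gives $\Omega_*\le\alpha N/2$. By induction and Equation (8), $\Omega_*\le1$ and $\alpha$ does not increase. Thus $\Lambda$ at least doubles in each step until it reaches $\Lambda_N$. This proves Theorem 1(1).

### (2) A region of convergence

From now on we consider MVEM with $0<\eta\le1$ and $D$ large. Unless otherwise stated, $c,C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $w,\eta$. The constants $c',C'$ may also depend on $D$ and on the fixed starting values. A superscript $+$ denotes the next iterate.

The *population map* is obtained by replacing $E_N$ with integration against $f$. Let $\ell(\Theta)=\int f\log((1-\alpha)g+\alpha q)$.

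Under a distribution with mean $\hat m$ and variance $S>0$, the expected log density of $\mathcal N(m,\Sigma)$ is, up to a constant,

$$-\tfrac12\Big[\log\Sigma+\frac{S+(\hat m-m)^2}{\Sigma}\Big]. \tag{10}$$

As in [12], this increases when $\Sigma$ moves towards $S+(\hat m-m)^2$, and again when $m$ then moves towards $\hat m$. Likewise, $\hat\alpha\log\alpha+(1-\hat\alpha)\log(1-\alpha)$ increases when $\alpha$ moves towards $\hat\alpha$. By the EM inequality [4], the population map strictly increases $\ell$ except at its fixed points, which are those of EM.

**Lemma 1** *Fix $C_1$. For large $D$, the set $\mathcal L=\{\Theta:\ell(\Theta)\ge-(1-w)\log D-C_1\}$ is compact. With probability tending to one, every sample orbit starting in $\mathcal L$ enters $U$ within $C'$ steps, remains there, and converges geometrically to $\Theta_N$.*

*Proof.* Let $\alpha_1=1-\alpha$ and $\alpha_2=\alpha$, and use population values in Equation (2). The entropy $-\int f\sum_jh_j\log h_j$ is at most $-\sum_j\hat\alpha_j\log\hat\alpha_j$. The usual decomposition of $\ell$ therefore gives

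$$\ell\le-\tfrac12\sum_j\hat\alpha_j\log(2\pi eS_j)-\mathrm{KL}(\hat\alpha\|\alpha)-\sum_j\hat\alpha_j\mathrm{KL}\big(\mathcal N(\hat m_j,S_j)\,\|\,\mathcal N(m_j,\Sigma_j)\big). \tag{11}$$

Also $S_j\ge c\hat\alpha_j^2$, since the density $h_jf/\hat\alpha_j$ is bounded by $1/\hat\alpha_j$. If one $\hat\alpha_j$ tends to zero along a sequence, the other $S_j$ tends to $V$, so $\limsup\ell\le-\log D+C$. This is below the level defining $\mathcal L$. Thus on $\mathcal L$ both $\hat\alpha_j$ are bounded below, the pairs $(\hat m_j,S_j)$ range over a compact set, and the divergences in Equation (11) are bounded. Hence $\mathcal L$ is compact.

We next find the fixed points in $\mathcal L$, with $o(1)$ referring to $D\to\infty$. At such a point, Equation (11) gives $\sum_j\alpha_j\log(D/\sigma_j)\ge w\log D-C_1$. Label the components so that the term $j=2$ is at least $(w/3)\log D$. Since $\sigma_2\ge c\alpha_2$, it follows that

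$$\alpha_2\ge w/4,\qquad c\le\sigma_2\le D^{1-w/3}.$$

Let $\{\mu_1,\mu_2\}=\{0,D\}$, and let $a_{ji}$ be the mass that the true cluster at $\mu_i$ gives to component $j$. Number the clusters so that $a_{22}\ge w/8$. The fixed point equations imply

$$a_{ji}(m_j-\mu_i)^2\le2(\Sigma_j+1)\quad\text{for all }i,j,\qquad \alpha_j\Sigma_j\le2+2a_{ji}D^2\quad\text{for }i\ne j. \tag{12}$$

The first inequality gives $|m_2-\mu_2|\le C\sigma_2$, and then $a_{21}=o(1)$. Hence $a_{11}\ge c$, $\sigma_1\ge c$ and $|m_1-\mu_2|\ge cD$. For each fixed $y$ we have $g(\mu_2+y)\le C/D$, while $\sigma_2q(\mu_2+y)$ is bounded below. So $h_1(\mu_2+y)\to0$ and $a_{12}=o(1)$. By Equation (12), both components now satisfy

$$\alpha_j\ge c,\qquad c\le\sigma_j=o(D),\qquad |m_j-\mu_j|\le C\sigma_j.$$

These conditions are symmetric, so assume $\sigma_1\ge\sigma_2$. For $|y|\le D\sigma_2/(4\sigma_1)$,

$$h_1(\mu_2+y)\le C\exp\Big(-\frac{D^2}{8\Sigma_1}+\frac{y^2}{\Sigma_2}\Big)\le C\exp\Big(-\frac{D^2}{16\Sigma_1}\Big).$$

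Adding the Gaussian tail for the remaining $y$ gives $a_{12}\le Ce^{-cD^2/\Sigma_1}$. Equation (12) then yields $\Sigma_1\le C+o(\Sigma_1)$, so $\Sigma_1\le C$.

After relabelling, the fixed point and $\Theta^*$ thus lie in one compact box, independent of $D$, in the coordinates $(\alpha,m_j-\mu_j,\Sigma_j)$. On this box the parameter derivatives of $h$ are bounded by $h_1h_2$ times a polynomial in $|x|$ and $D$. Their moments under $f$ are exponentially small in $D^2$. The population EM map therefore has derivative $o(1)$ on the box, and $\Theta^*$ is its only fixed point there.

The extra term in Equation (3) has zero derivative at $\Theta^*$, so the MVEM Jacobian there is $(1-\eta)I+o(1)$. By the uniform law of large numbers, the sample map and its derivative converge uniformly on compact sets. The sample map is therefore a contraction of a small ball $U$ into itself, and its fixed point is $\Theta_N$.

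Finally, population orbits in $\mathcal L$ stay in $\mathcal L$, and by strict ascent their limit points are fixed points (the argument of [10]). Each of them therefore enters the interior of $U$. Compactness bounds the entrance time, and uniform convergence transfers this bound to the sample map. ∎

### (3) A component of zero weight

Let $g_*$ be the density of $\mathcal N(\mu,V)$ and $r=f/g_*$. When $g=g_*$ and $\alpha\to0$, the population map updates $(m,\Sigma)=(m_2,\Sigma_2)$ using the density proportional to $qr$. We call this the *limit map*.

Put $s^2=V/(V-1)$. Completing squares shows that $r$ is proportional to

$$e^{-(x-a_0)^2/2s^2}+e^\gamma e^{-(x-a_1)^2/2s^2},$$

where

$$a_1=D+\frac1{wD},\qquad \Delta=a_1-a_0=s^2D,\qquad\gamma=\sinh\Big(\log\frac{1-w}{w}\Big)-\log\frac{1-w}{w}>0.$$

Let $\bar a=(a_0+a_1)/2$ and $\theta=\Sigma/(\Sigma+s^2)$, and define $p$ by

$$\operatorname{logit}p=\gamma+\frac{\Delta(m-\bar a)}{\Sigma+s^2}. \tag{13}$$

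After normalization, $qr$ is a mixture of two Gaussians with weights $1-p$ and $p$. Its mean and variance are

$$\hat m=(1-\theta)m+\theta\big[\bar a+(p-\tfrac12)\Delta\big],\qquad S=\theta s^2+\theta^2p(1-p)\Delta^2. \tag{14}$$

The mean of $r/\int r$ is $m_\infty=\bar a+(p_0-\frac12)\Delta>\bar a$, where $\operatorname{logit}p_0=\gamma$.

**Lemma 2** *For large $D$, every orbit of the limit map starting with $m\ge\bar a$ has $\Sigma\to0$, and eventually $|m-D|<1/4$.*

*Proof.* If $m\ge\bar a$, then $p\ge p_0>1/2$. By Equation (14), the orbit keeps $m\ge\bar a$ and is bounded.

A fixed point would satisfy $m-\bar a=(p-\frac12)\Delta$ and $\Sigma+s^2=p(1-p)\Delta^2$. Equation (13) would then read

$$\operatorname{logit}p=\gamma+\sinh(\operatorname{logit}p),$$

which is impossible for $p>1/2$. By Jensen's inequality and Equation (10), the bounded function $\int qr$ strictly increases at every point that is not fixed. So the orbit has no limit point with $\Sigma>0$, and $\Sigma\to0$.

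Since $\Sigma^+\ge\theta s^2$, we have $1/\Sigma^+\le1/\Sigma+1/s^2$, and hence $\sum_k\theta_k=\infty$. Equation (14) now puts all limit points of $m$ in $[m_\infty,a_1]$. Equation (13) then gives $\liminf\operatorname{logit}p\ge cD^2$. Applying Equation (14) again puts the limit points in $[a_1-\Delta e^{-cD^2},a_1]$. ∎

### (4) From the distant start to the smaller cluster

Let $T=R^2$ if $\eta=1$, and $T=\log R$ if $\eta<1$. In both theorems, the upper restriction on $R$ is

$$T\ll(N/\log N)^{2/5}. \tag{15}$$

**Lemma 3** *Fix $\Sigma_*>0$. With probability tending to one, an iterate reached within $C'T$ steps satisfies*

$$|m_2-D|<\tfrac12,\quad \Sigma_2\le\Sigma_*,\quad(m_1,\Sigma_1)=(\mu,V)+o(1),\quad c'T\le\log(1/\alpha)\le C'T.$$

*Up to and including this iterate, $\Sigma_2\ge c'$.*

*Proof.* In this proof, all constants may depend on $D$ and the fixed starting values. Write

$$\Omega(x)=\zeta\,\frac{e^{bx-\tau x^2/2}}{g(x)},\qquad\tau=\frac1{\Sigma_2},\quad b=\frac{m_2}{\Sigma_2},\quad\zeta=\frac{\alpha q(0)}{1-\alpha}.$$

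Consider any compact set of $(\zeta,b,\tau,m_1,\Sigma_1)$ with $\zeta,\tau\ge0$ and $\Sigma_1\ge2$. On it, $h/\zeta$ is continuous in the parameters and bounded by $Ce^{C|x|+x^2/4}$. This bound is integrable against $(1+x^2)f$. So $\hat\alpha/\zeta$, $\hat m_2$ and $S_2$ converge uniformly to continuous population values. In particular, for small $\zeta$,

$$\hat\alpha\asymp\zeta,\qquad\hat m_2=O(1),\qquad S_2\asymp1,\qquad(\hat m_1,S_1)=(\mu,V)+O(\zeta)+o(1). \tag{16}$$

At $\zeta=b=\tau=0$ and $g=g_*$, the population value of $\hat m_2$ is $m_\infty$.

In the first step, Equation (6) gives $\log(1/\hat\alpha)\asymp R^2$ and $(\hat m_1,S_1)=(\mu,V)+o(1)$. Thus $\Sigma_1^{(1)}\ge2$ when $\eta V\ge3$. It also puts $\hat m_2$ within $O(\log N/R)+o(1)=o(B)$ of an extreme sample, so $|\hat m_2|\to\infty$. Since $|\hat m_2|\le B$ and $S_2\le B^2$, Equation (3) gives

$$\hat\Sigma_2=R^2(1+o(1)).$$

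This is the step that separates VEM from EM. We claim that at some time $k_1=O(T)$,

$$\bar a\le m_2\le C,\qquad\Sigma_2\asymp1,\qquad(m_1,\Sigma_1)=(\mu,V)+o(1),\qquad\log(1/\alpha)\asymp T. \tag{17}$$

Suppose first that $\eta=1$. At time 1 we have $\zeta,b,\tau\to0$. By Equation (16), at time 2 we have $(m_1,\Sigma_1)=(\mu,V)+o(1)$ and $m_2=O(1)$. Moreover $\Sigma_2^{(2)}\asymp(m_2^{(1)})^2\to\infty$, so again $\zeta,b,\tau\to0$. At time 3, therefore, $m_2=m_\infty+o(1)$ and $\Sigma_2\asymp1$. The last two steps multiply $\alpha$ by factors of order $1/R$ and $1/|m_2^{(1)}|$. Thus Equation (17) holds with $k_1=3$.

Now suppose that $\beta=1-\eta>0$. Fix a large $M$, and let $k_1\ge1$ be the first time with $\Sigma_2<M$. As long as Equation (16) has applied from time 1 onwards, summing the recursions for $m_2$ and $\Sigma_2$ gives

$$m_2^{(k)}=\beta^{k-1}m_2^{(1)}+O(1),\qquad c\beta^kR^2\le\Sigma_2^{(k)}\le C(\beta^kR^2+1). \tag{18}$$

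Here we use Equation (16) on a compact set with $\zeta,|b|,\tau\le1$, so the constants do not depend on $M$. For $1\le k<k_1$ it follows that

$$\tau\le1/M,\qquad|b|\le C/R+C/M,\qquad\zeta\le C\alpha/\sqrt M.$$

Also, by Equation (16), $(m_1,\Sigma_1)$ stays bounded with $\Sigma_1\ge2$. For large $M$, Equation (16) therefore applies again, which closes the induction and gives

$$\beta\alpha\le\alpha^+\le(1-\eta/2)\alpha.$$

By Equation (18), $k_1\asymp\log R$ and $\beta^{k_1}R\to0$. At time $k_1$ we have $\beta M\le\Sigma_2<M$ and $\log(1/\alpha)\asymp\log R$. Since $\zeta$ decays geometrically, $(m_1,\Sigma_1)$ approaches $(\mu,V)$ geometrically, up to an error $o(1)$. For large $M$, continuity then gives $\hat m_2^{(k)}>(\bar a+m_\infty)/2$ for all $k<k_1$ beyond a fixed index. Finally,

$$m_2^{(k_1)}=\beta^{k_1-1}m_2^{(1)}+\sum_{1\le k<k_1}\eta\beta^{k_1-1-k}\hat m_2^{(k)}\in[\bar a,C].$$

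This proves Equation (17).

From a state satisfying Equation (17), over any bounded number of steps, $\alpha$ changes by a bounded factor and $(m_2,\Sigma_2)$ follows the limit map up to $o(1)$. Lemma 2 and compactness complete the proof. ∎

### (5) One step of a narrow component

The weight now needs an unbounded number of steps to recover, during which $\Sigma_2$ becomes small. We therefore need explicit bounds on the sampling error.

Write $y=x-D$, $m=m_2-D$, $\sigma=\sigma_2$ and $\Sigma=\Sigma_2$. For a small constant $\rho_0$, let $\mathcal R$ be the convex region

$$\alpha\le w/4,\quad|m_1|\le2D,\quad wD^2/24\le\Sigma_1\le8D^2,\quad|m|\le\tfrac12,\quad\Sigma\le\rho_0^2.$$

In $\mathcal R$ we have $g\asymp1/D$ and $(\log g)'=O(1/D)$ for $|y|\le1$. Hence $\Omega=\lambda\exp(-(y-\tilde m)^2/2\tilde\sigma^2)$, where

$$\lambda\asymp D\alpha/\sigma,\qquad\tilde m=m+O(\sigma^2/D),\qquad\tilde\sigma^{-2}=\sigma^{-2}-\Sigma_1^{-1}. \tag{19}$$

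Thus $h=H((y-\tilde m)/\tilde\sigma)$, with $H(z)=\lambda/(e^{z^2/2}+\lambda)$. Put

$$I=\int H,\qquad v=\frac1I\int z^2H,\qquad\rho=\tilde\sigma\sqrt v.$$

The number $\rho$ is the width of the window $h$. Since $H$ is within a factor 2 of $\min(1,\lambda e^{-z^2/2})$,

$$v\asymp\log(2+\lambda),\qquad I\asymp\min(\lambda,1)\sqrt v,\qquad H(z)\le C\min(\lambda,1)e^{-cz^2/v}. \tag{20}$$

Also $1\le v\le1+\lambda$, because $H(z)e^{z^2/2}$ increases with $|z|$ from $\lambda/(1+\lambda)$ to $\lambda$. In particular, $\rho\ge\sigma$.

**Lemma 4** *There are $\rho_0$ and $A$ such that the following holds for large $D$, with probability tending to one. For all $\Theta\in\mathcal R$ with $\rho\le\rho_0$ and $\sigma^5\ge A\log N/N$, we have $\Theta^+\in\mathcal R$ and*

$$\hat\alpha\asymp\rho\min(\lambda,1),\qquad\hat\Sigma=v\Sigma(1-\xi\rho^2)\quad\text{for some }\xi\in[c,C]. \tag{21}$$

*Proof.* Let $F$ and $F_N$ be the true and empirical measures. Apply Bernstein's inequality to the intervals whose endpoints are quantiles of order $i/N$. Since $f\le1$, this gives, simultaneously for all intervals $K$,

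$$|F_N(K)-F(K)|\le C\big(\sqrt{|K|\log N/N}+\log N/N\big).$$

Put $t=y-\tilde m$ and $M_j=E_N[t^jh]$ for $j=0,1,2$. Let

$$\varepsilon=\sqrt{\log N/(N\rho)}\le\rho^2/\sqrt A.$$

The discrepancy of the interval between $\tilde m$ and $\tilde m+t$ is at most $C\rho\varepsilon(1+|t|/\rho)$. Since $h$ is monotone on each side of $t=0$, Equation (20) gives

$$\int|(t^jh)'|\,(1+|t|/\rho)\,dt\le C\min(\lambda,1)\rho^j.$$

Integration by parts therefore bounds the sampling error of $M_j$ by $C\tilde\sigma I\rho^j\varepsilon$.

Let $f_0,f_1,f_2$ be the values of $f,f',f''$ at $D+\tilde m$. Then

$$f_0\asymp1,\qquad f_1/f_0=-m+O(1/D),\qquad f_2/f_0=m^2-1+O(1/D).$$

The first four derivatives of $f$ are bounded uniformly in $D$, and $h$ is even in $t$. With $W=\tilde\sigma If_0$, Taylor's formula gives

$$\begin{aligned}
M_0&=W\Big[1+\frac{f_2}{2f_0}\rho^2+O(\rho^4+\varepsilon)\Big],\\
M_1&=W\Big[\frac{f_1}{f_0}\rho^2+O(\rho^4+\rho\varepsilon)\Big],\\
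M_2&=W\rho^2\Big[1+\frac{f_2}{2f_0}\chi\rho^2+O(\rho^4+\varepsilon)\Big].
\end{aligned}$$

Here $\chi$ is the kurtosis of $H/I$. It is at most $C$ by Equation (20). It is at least $9/5$, because a symmetric unimodal density is a scale mixture of centred uniform densities.

The first line gives the estimate of $\hat\alpha$. Next,

$$\hat\Sigma=\frac{M_2}{M_0}+2(\tilde m-m)\frac{M_1}{M_0}+(\tilde m-m)^2=v\Sigma\Big[1-\frac{(1-m^2)(\chi-1)}2\rho^2+O\Big(\rho^4+\varepsilon+\frac{\rho^2}D\Big)\Big].$$

This proves Equation (21) when $\rho_0$, $1/A$ and $1/D$ are small. In the same way,

$$\hat m=m(1-\rho^2)+\rho^2\,O(\rho+1/D),$$

so $|\hat m|\le1/2$. Moreover $\hat\alpha\le C\rho_0\le w/4$ and $\hat\Sigma\le\rho^2\le\rho_0^2$.

The first component keeps mass at least $w/2$ within $D/4$ of $D$, and at least $1/3$ within $D/4$ of $0$. Hence $\hat\Sigma_1\ge S_1\ge wD^2/24$. Its total mass is at least $7/8$, so

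$$|\hat m_1|\le\tfrac87E_N|x|\le2D,\qquad\hat\Sigma_1\le\tfrac87E_N(x-m_1)^2\le8D^2.$$

Thus $\hat\Theta\in\mathcal R$, and $\Theta^+\in\mathcal R$ by convexity. ∎

### (6) Recovery of the weight and the variance

Put $\kappa=\alpha/\sigma$, so that $\lambda\asymp D\kappa$. Whenever Lemma 4 applies, Equation (21) and $1\le v\le1+\lambda$ give

$$\frac1{\Sigma^+}\le\frac1\Sigma+C,\qquad\Sigma^+\le(1+\lambda)\Sigma,\qquad c\rho^2\le\Sigma^+\le\rho^2. \tag{22}$$

For large $D$, they also give

$$\kappa^+\ge\eta\hat\alpha/\rho\ge c\min(\lambda,1)\ge\min(2\kappa,c_1), \tag{23}$$

with $c_1$ independent of $D$. Choose $A_1$ so that $\kappa\ge A_1/D$ implies $\lambda\ge2$, and take $D>A_1/c_1$.

Start from the iterate of Lemma 3, and continue until $\rho>\rho_0$ for the first time. By Equation (23), at most $C'T$ of these steps have $\kappa<c_1$. During them, $1/\Sigma\le C'T$ by Equation (22). Once $\kappa\ge c_1$, this inequality persists. We then have $v\ge c\log D$, and so $\Sigma^+\ge4\Sigma$. Thus $\Sigma\ge c'/T$ throughout. By Equation (15) and induction, the condition $\sigma^5\ge A\log N/N$ holds at every step. We stop within $C'T$ steps, at a point of $\mathcal R$.

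We cannot stop while $\kappa<A_1/D$. Over those steps, Equation (23) bounds the sum of the values of $\lambda$ by $C$. Equation (22) then gives $\Sigma\le C\Sigma_*$, and so $\rho^2\le C\Sigma_*$. We choose $\Sigma_*$ so that this is at most $\rho_0^2$. Therefore $\lambda\ge2$ at the stopping time.

We claim that the next iterate lies in $\mathcal L$, for a constant $C_1$ independent of $D$. At the stopping time, $\rho_0^2\le C\sigma^2\log(CD/\sigma)$. This forces $\sigma\ge1/D$, and hence $\lambda\le CD^2$ and $\alpha\ge c/D^2$. The state lies in a compact set independent of $N$, so it suffices to prove the claim for the population step and then increase $C_1$ by one.

Since $\lambda\ge2$, we have $h\ge1/2$ on an interval of length at least $c\rho_0$ about $\tilde m$. Also $h\le CD^2e^{-(y-\tilde m)^2/2}$, so the contribution of the cluster at $0$ to $M_0,M_1,M_2$ vanishes as $D\to\infty$. It follows that

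$$c\le\alpha^+\le\tfrac34,\qquad|m^+|\le C,\qquad c\le\Sigma^+\le C.$$

For the first component, $h_1\ge1/2$ when $|x|\le1$. Hence $c(1+m_1^2)\le\hat\Sigma_1\le CD^2$. Since $(\hat m_1-m_1)^2\le\hat\Sigma_1$, we obtain

$$1+(m_1^+)^2\le C\Sigma_1^+,\qquad\Sigma_1^+\le CD^2.$$

Bounding the mixture below by one component on each cluster gives

$$\ell(\Theta^+)\ge(1-w)\int\phi\log\big((1-\alpha^+)g^+\big)+w\int\phi(\cdot-D)\log(\alpha^+q^+)\ge-(1-w)\log D-C.$$

This proves the claim. The constants are chosen in the order $\rho_0,A,\Sigma_*,C_1,D_0$. Lemma 1 now gives convergence to $\Theta_N$, entry into $U$ within $C'T$ steps, and $\min_k\Sigma_2^{(k)}\ge c'/T$.

It remains to prove the two opposite bounds. Equations (19)–(21) give $\hat\alpha\le C\sigma\lambda\le CD\alpha$, and the iterate of Lemma 3 has $\alpha\le e^{-c'T}$. So, after decreasing $c'$, both $\alpha$ and $\lambda$ stay below $e^{-c'T}$ for the next $c'T$ steps. The orbit cannot yet have entered the invariant ball $U$. During these steps $\lambda\ll\Sigma$, and Equation (21) gives $\Sigma^+\le\Sigma(1-c\Sigma)$. Thus $1/\Sigma$ grows by at least $c$ per step, and $\min_k\Sigma_2^{(k)}\le C'/T$. This proves parts (2) and (3) of both theorems. ∎

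## 5. Conclusion

The term that distinguishes VEM from EM does not affect the local rate, but it can decide between collapse and convergence. For two well separated univariate Gaussians with unit variances and unequal weights, the old mean allows recovery from starts at polynomial distance. With $\eta<1$, it allows recovery from stretched exponential distance, in a number of steps logarithmic in that distance.

We have not proved that the upper limits on $R$ are necessary. Equal weights, more components and higher dimensions are also left open.
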